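# Pure adaptive search by local moves under spectral independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pure adaptive search (PAS) needs few iterations, but each one calls for a sample from a level set of the objective. The Great Deluge algorithm substitutes a random walk confined to the level set. We prove that such a walk, changing boundedly many coordinates per step, mixes in polynomial time on every level set under two conditions. The Boltzmann distributions of the objective must be spectrally independent, with a bounded constant, at all temperatures. A condition number must also be polynomially bounded, which is automatic for polynomially bounded integer objectives under uniform sampling. Neither linearity nor convexity is assumed. If spectral independence holds only above some temperature, the result holds for a softened level set.

As an application we find a sharp threshold for implementing PAS. Consider quadratic 0–1 objectives with nonnegative coefficients, in which the interactions of each variable total at most $\alpha$ times its linear coefficient. For fixed $\alpha<10.016\ldots$ the single-flip walk implements PAS in polynomial time. Above this value no algorithm does, unless NP = RP.

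*Keywords:* Global optimization; Random search; Great Deluge algorithm; Markov chains; Spectral independence

## 1. Introduction

Zabinsky, Wood, Steel and Baritompa [19] showed that PAS with uniform sampling solves a problem with distinct values on $\{1,\dots,k\}^n$ in $O(n\log k)$ expected iterations. They related its weak form to the Great Deluge algorithm [7], which accepts any local move that stays below a given level, and they suggested that algorithms of this kind might therefore be efficient. For that suggestion to hold, a walk confined to a level set should reach equilibrium quickly.

In continuous convex programming it does, and PAS can be implemented in this way [15]. Finite domains have proved harder. The case of a linear objective on $\{0,1\}^n$ is the knapsack theorem of Morris and Sinclair [14]. Walks with a fixed number of occupied sites have been analyzed for the hard-core and Ising models, using local limit theorems [11,12]. These results give much better exponents than ours, but each concerns linear constraints on a particular distribution.

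Far more is known about the Boltzmann distributions used in simulated annealing and in the adaptive search of Romeijn and Smith [16]. The standard criterion for their rapid mixing is *spectral independence* [1]. It does not apply directly to a level set, which may have exponentially small probability and a boundary that the walk cannot cross.

We show that spectral independence of the Boltzmann distributions nevertheless controls the walk on the level sets, for an arbitrary objective (Theorem 1). It also bounds the hazard rate that governs weak PAS in [19] (Corollary 4). For a class of quadratic objectives, the resulting implementation of PAS works up to the threshold at which the task becomes NP-hard (Theorem 5).

The proof uses conservation of variance under conditioning, as in Chen and Eldan [4], and a gluing argument in the manner of Garland [10] and of agreement testing [6]. Related Bochner inequalities appear in [3,13] under local curvature conditions. The new step is to glue the boundary values of a test function at each temperature, and then to compare the results along a cooling schedule.

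## 2. Analysis of the level walk

### 2.1. Terminology

The problem is to minimize a real function $f$ on a nonempty set $S\subseteq\{1,\dots,k\}^n$, where $k\ge2$. Write $d(x,y)$ for Hamming distance and $[n]=\{1,\dots,n\}$. The sampling distribution $\mu$ is positive on $S$, and $\rho\ge1$ satisfies
$$\mu(x)\le\rho^{d(x,y)}\mu(y)\qquad(x,y\in S).$$
Uniform sampling has $\rho=1$.

As in [19], the values of $f$ are $y_1<\dots<y_K$, with $\pi_j=\mu(f=y_j)$ and $p_j=\mu(f\le y_j)$. From a point $x$, *weak PAS* samples $\mu$ conditioned on $f\le f(x)$, and *strong PAS* samples $\mu$ conditioned on $f<f(x)$. The Boltzmann distributions are $\mu_\beta\propto\mu e^{-\beta f}$ for $\beta\ge0$.

For $B\subseteq[n]$, a *$B$-fiber* is a maximal set of points of $S$ that agree outside $B$. Let $\eta\ge1$. A positive weight on $S$ is *$\eta$-spectrally independent* if its conditional distribution on every fiber satisfies
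$$\operatorname{Var}\Big(\sum_i u_i(x_i)\Big)\le\eta\sum_i\operatorname{Var}u_i(x_i)$$
for all functions $u_1,\dots,u_n$. This holds, for example, if the heat-bath chain on every fiber with $m$ free coordinates has spectral gap at least $1/(\eta m)$.

Fix a level $t>y_1$. Put $L=\{x\in S:f(x)\le t\}$ and $\Delta=t-y_1$, and let $\chi$ be the indicator of $L$. For $b\in(0,\infty]$ define
$$\nu(x)=\begin{cases}\mu(x),&x\in L,\\ \mu(x)e^{-b(f(x)-t)},&x\in S\setminus L,\end{cases}$$
with $\nu=0$ outside $S$.

The *level walk of radius $\ell$* stays put with probability $1/2$. Otherwise it proposes a uniform lattice point $y$ within distance $\ell$ of the current point $x$, and accepts with probability $\min\{1,\nu(y)/\nu(x)\}$. For $b=\infty$ and uniform $\mu$ this is the Great Deluge rule at level $t$. Finite $b$ softens the boundary.

A number $\kappa\ge1$ is a *condition number* for the level $t$ if either

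- $b<\infty$ and $b\Delta\le\kappa$, or
- $b=\infty$ and every point of $L$ is within distance 2 of some $z\in S$ with $f(z)\le t-\Delta/\kappa$.

If $f$ is integer valued and $b=\infty$, every level set arises from some $t=y_j+\frac12$, and $\kappa=2(y_K-y_1)+1$ will do. This covers the problems with small ranges emphasized in [19]. For other objectives $\kappa$ can be small regardless of the range, as the examples in Section 3 show.

For a nonnegative weight $w$ and a function $h$ on $S$, put
$$V_B^w(h)=\sum_{B\text{-fibers }F}\ \min_{c\in\mathbb R}\sum_{x\in F}w(x)(h(x)-c)^2,\qquad V^w=V^w_{[n]}.$$
This is the square of a seminorm in $h$, and it is nondecreasing in both $B$ and $w$. Finally, let
$$\mathcal E(g)=\sum_{\{x,y\}:\ d(x,y)\le\ell}\min\{\nu(x),\nu(y)\}\,(g(x)-g(y))^2 .$$

### 2.2. General analysis

**Theorem 1.** *Suppose that $\mu_\beta$ is $\eta$-spectrally independent for every finite $\beta\in[0,b]$. Let $\kappa$ be a condition number for the level $t$, and put*
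$$N=nk^2\rho\kappa,\qquad \ell=\lceil14\eta\rceil+11 .$$
*Then $V^\nu(g)\le N^\ell\,\mathcal E(g)$ for every $g$. In particular, the level walk of radius $\ell$ has spectral gap at least $1/(2N^{2\ell})$.*

The radius has to grow linearly with $\eta$. Indeed, the uniform distribution on two points at distance $m$ is $m$-spectrally independent.

We need two lemmas. The notation $C\sim q$ means that $C\subseteq[n]$ contains each coordinate independently with probability $q$. In both lemmas $w$ is a positive, $\eta$-spectrally independent weight, and we omit the superscript $w$. The first lemma is a form of the conservation of variance in [4].

**Lemma 2.** *For $A\subseteq[n]$, $0<q\le1$ and every $h$,*
$$E_{C\sim q}V_{A\cap C}(h)\ge q^\eta V_A(h).$$

**Proof.** On a $B$-fiber, put $u_i=E(h\mid x_i)$ for $i\in B$. Then
$$\sum_i\operatorname{Var}u_i=\operatorname{Cov}\Big(h,\sum_iu_i\Big)\le\Big(\eta\operatorname{Var}h\sum_i\operatorname{Var}u_i\Big)^{1/2},$$
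so $\sum_i\operatorname{Var}u_i\le\eta\operatorname{Var}h$. Summing over fibers with their weights gives
$$\sum_{i\in B}\big(V_B(h)-V_{B\setminus\{i\}}(h)\big)\le\eta V_B(h).$$
Let $v(q)=E_{C\sim q}V_{A\cap C}(h)$. With $B=A\cap C$, the left side has expectation $qv'(q)$. Thus $qv'\le\eta v$, and $q^{-\eta}v(q)$ is nonincreasing. □

From now on $\theta=(3/4)^{1/\eta}$ and $q=\theta^T$, where $T$ is a positive integer. For a family $\omega=(\omega_B)_{B\subseteq[n]}$ of functions on $S$, define
$$\|\omega\|_w^2=E_{B\sim q}V_B^w(\omega_B),\qquad D_w(\omega)=E_{A\sim q,\,C\sim\theta}V^w_{A\cap C}(\omega_{A\cap C}-\omega_A),$$
with $A$ and $C$ independent. A single function $h$ is identified with the family $\omega_B=h$. Lemma 2 then gives
$$V^w(h)\le(4/3)^T\|h\|_w^2. \tag{1}$$
The quantity $D_w$ measures how much the members of a family disagree. The next lemma says that a family with little disagreement is close to a single function.

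**Lemma 3.** *For every family $\omega$ there is a function $h$ with $\|\omega-h\|_w^2\le4^{T+1}D_w(\omega)$.*

**Proof.** Put $\omega^{T+1}=\omega^T=\omega$. For $s=T,\dots,1$ and each $A\subseteq[n]$, let $\omega_A^{s-1}$ be a function $H$ minimizing
$$E_{C\sim\theta}V_{A\cap C}(\omega^s_{A\cap C}-H).$$
For $1\le s\le T+1$ let
$$e_s=E_{A\sim\theta^{s-1},\,C\sim\theta}V_{A\cap C}(\omega^s_{A\cap C}-\omega_A^{s-1}).$$
Thus $e_{T+1}=D_w(\omega)$. We claim that $e_s\le4e_{s+1}$ for $s\le T$.

Let $|\cdot|$ be the norm of $L^2(w)$, and let $M_B$ be the orthogonal projection onto functions constant on $B$-fibers. Then $V_B(h)=|h|^2-|M_Bh|^2$. Fix $A$ and put
$$r_C=(I-M_{A\cap C})(\omega^s_{A\cap C}-\omega_A^{s-1}),\qquad e(A)=E_C|r_C|^2 .$$
The first-order condition for the minimum is $E_Cr_C=0$. Hence, for independent $C,C'\sim\theta$,
$$E|r_C-r_{C'}|^2=2e(A).$$
Let $B=A\cap C\cap C'$. By Lemma 2,
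$$E_{C'}V_B(r_C)\ge\tfrac34V_{A\cap C}(r_C)=\tfrac34|r_C|^2 .$$
Therefore $E|M_Br_C|^2\le e(A)/4$, and likewise for $r_{C'}$. It follows that $E|M_B(r_C-r_{C'})|^2\le e(A)$.

The functions $r_C-r_{C'}$ and $\omega^s_{A\cap C}-\omega^s_{A\cap C'}$ differ by a function that is constant on $B$-fibers. Consequently
$$\begin{aligned}e(A)&\le E\,V_B(\omega^s_{A\cap C}-\omega^s_{A\cap C'})\\&\le2E\,V_B(\omega_B^{s+1}-\omega^s_{A\cap C})+2E\,V_B(\omega_B^{s+1}-\omega^s_{A\cap C'}).\end{aligned}$$
Averaging over $A\sim\theta^{s-1}$ proves the claim.

Now take $h=\omega^0_{[n]}$. Let $B_0=[n]$ and $B_s=C_1\cap\dots\cap C_s$, with independent $C_i\sim\theta$. Then
$$\omega_{B_T}-h=\sum_{s=1}^T(\omega^s_{B_s}-\omega^{s-1}_{B_{s-1}}).$$
Since $V_{B_T}\le V_{B_s}$, Minkowski's inequality gives
$$\|\omega-h\|_w\le\sum_{s=1}^T\sqrt{e_s}\le2^{T+1}\sqrt{D_w(\omega)}.\qquad\square$$

The theorem rests on the following idea. If $g$ varies slowly, we look for a function that jumps by $g$ across the boundary of $L$ and is nearly flat elsewhere. The function $g\chi$ serves at $\beta=0$, and $-g(1-\chi)$ serves at $\beta=b$. Lemma 3 supplies one at every temperature in between. At nearby temperatures these functions differ by nearly a constant. So the difference of the first and the last, which is $g$, is nearly constant.

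**Proof of Theorem 1.** Note that $N\ge4$ and $\kappa\le N/4$. Let $T$ be the least integer with $q=\theta^T\le N^{-2}$. Since $16/3<(4/3)^6$,
$$(4/3)^T\le\tfrac43N^{2\eta},\qquad(16/3)^T\le\tfrac{16}3N^{12\eta}.$$
Also $E_{B\sim q}(k\rho)^{|B|}\le e^{nqk\rho}\le2$. Subtract a constant from $g$ so that $V:=V^\nu(g)=\sum_x\nu(x)g(x)^2$, and write $\mathcal E=\mathcal E(g)$.

*Step 1: an auxiliary sum.* Define $\mathcal E_B$ like $\mathcal E$, but summing over all pairs that agree outside $B$. Put
$$R=E_{B\sim q}\big[(k\rho)^{|B|}\mathcal E_B\big].$$
A pair at distance $m$ has coefficient at most $2(qk\rho)^m\le2$ in $R$. Each point has at most $(nk)^m$ others at distance $m$, so
$$\sum_{\{x,y\}:\ d(x,y)=m}\min\{\nu(x),\nu(y)\}(g(x)-g(y))^2\le2(nk)^mV.$$
Use this for $m>\ell$. As $qnk^2\rho\le1/N$, we obtain
$$R\le2\mathcal E+4N^{-\ell}V. \tag{2}$$

*Step 2: the boundary family.* Let $x_B$ be the minimizer of $f$ on the $B$-fiber of $x$, with ties broken by a fixed order on $S$. Then $x_B\in L$ exactly when the fiber meets $L$, and $\nu(x)\le\rho^{|B|}\nu(x_B)$. Define
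$$\omega_B(x)=g(x_B)\chi(x).$$
Let $w$ be any weight with $w\le\mu$ outside $L$. If $\phi$ is constant on $B$-fibers, then
$$V_B^w(\phi\chi)\le\sum_{x\notin L}\mu(x)\chi(x_B)\phi(x)^2. \tag{3}$$
Indeed, $\phi\chi$ vanishes on a fiber that misses $L$, and on any other fiber we may subtract the constant $\phi$. The values of $w$ inside $L$, which may be very large, do not enter (3).

Apply (3) with $B\subseteq A$ and $\phi(x)=g(x_B)-g(x_A)$. In a nonzero term, both $z=x_B$ and $z_A=x_A$ lie in $L$, and
$$\mu(x)\le\rho^{|A|}\min\{\nu(z),\nu(z_A)\}.$$
Each $z$ arises from at most $k^{|A|}$ points $x$. Thus $V_B^w(\omega_B-\omega_A)\le(k\rho)^{|A|}\mathcal E_A$, and
$$D_w(\omega)\le R. \tag{4}$$
The choice $\phi(x)=g(x_B)$ gives in the same way
$$\|\omega\|_w^2\le2\sum_{z\in L}\mu(z)g(z)^2. \tag{5}$$

For finite $\beta\in[0,b]$ put $w_\beta=\mu e^{-\beta(f-t)}$. This weight is at most $\mu$ outside $L$, and at least $\nu$ everywhere. By (4) and Lemma 3, there is a function $h_\beta$ with
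$$\|\omega-h_\beta\|^2_{w_\beta}\le4^{T+1}R. \tag{6}$$

We may take $h_0=g\chi$ and, if $b<\infty$, $h_b=-g(1-\chi)$. To see this, note that
$$\begin{aligned}\omega_B(x)-h_0(x)&=(g(x_B)-g(x))\chi(x),\\ \omega_B(x)-h_b(x)&=g(x_B)+(g(x)-g(x_B))(1-\chi(x)).\end{aligned}$$
We have $w_0=\nu$ on $L$ and $w_b=\nu$ outside $L$. In either case the corresponding $V_B$ is at most
$$\sum_x\nu(x)(g(x)-g(x_B))^2\le\rho^{|B|}\mathcal E_B,$$
and (6) follows.

*Step 3: cooling.* Take a finite $\gamma\in(0,b]$, and divide $[0,\gamma]$ into $J=\lceil\gamma\Delta\rceil$ equal intervals. If $[\beta,\beta']$ is one of them, then $w_{\beta'}\le e\,w_\beta$, because $t-f\le\Delta$. By (6),
$$\|h_\beta-h_{\beta'}\|_{w_{\beta'}}\le(\sqrt e+1)\,2^{T+1}\sqrt R .$$
Using $\nu\le w_{\beta'}$ and (1), we get
$$V^\nu(h_\beta-h_{\beta'})\le36\,(16/3)^TR\le192N^{12\eta}R.$$
The triangle inequality over the $J$ intervals gives
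$$V^\nu(h_0-h_\gamma)\le192J^2N^{12\eta}R. \tag{7}$$

*Step 4: the last temperature.* We show that
$$V\le\tfrac14V+2N^2\mathcal E+940N^{14\eta+4}R. \tag{8}$$
If $b<\infty$, take $\gamma=b$. Then $h_0-h_b=g$ and $J\le N$, so (7) implies (8).

If $b=\infty$, take $\gamma=(\kappa/\Delta)(2\eta+6)\log N$. Since $(2\eta+6)\log N\le3N^\eta$, we have $J\le N^{\eta+1}$. By (1), (5) and (6),
$$V^{w_\gamma}(h_\gamma)\le(4/3)^T(2\cdot4^{T+1}R+4V)\le43N^{12\eta}R+6N^{2\eta}V.$$
Let $\nu'$ be the restriction of $\mu$ to $L'=\{f\le t-\Delta/\kappa\}$. Then $\nu'\le\nu$ and $\nu'\le N^{-2\eta-6}w_\gamma$. On $L'$ we have $g=(h_0-h_\gamma)+h_\gamma$, so
$$V^{\nu'}(g)\le470N^{14\eta+2}R+12N^{-6}V.$$

Assign to each $x\in L$ a point $x'\in L'$ within distance 2, with $x'=x$ when $x\in L'$. Each $x'$ is used at most $(nk)^2$ times, and $\mu(x)\le\rho^2\mu(x')$. With $c$ the $\nu'$-mean of $g$,
$$V\le2\sum_{x\in L}\mu(x)\big[(g(x)-g(x'))^2+(g(x')-c)^2\big]\le2N^2\big(\mathcal E+V^{\nu'}(g)\big).$$
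This gives (8), since $24N^{-4}<1/4$.

Finally, substitute (2) in (8). The added multiple of $V$ is at most $3760N^{-7}V<V/4$. Hence
$$V\le3764N^{14\eta+4}\mathcal E\le N^\ell\mathcal E.$$
A Hamming ball of radius $\ell$ has at most $(nk)^\ell$ points, which gives the stated spectral gap. □

## 3. Bounds on performance

### 3.1. General bounds

Theorem 1 bounds the work in one iteration of PAS. The same hypothesis bounds the number of iterations.

**Corollary 4.** *Assume the hypotheses of Theorem 1, and let $0<\delta<1$.*

(i) *Suppose that $b=\infty$, or that $\mu_b(L)\ge1/2$. Given a point of $L$, the level walk yields a sample within total variation distance $\delta$ of $\mu(\cdot\mid L)$ in an expected $N^{O(\eta)}\log(2/\delta)$ steps.*

(ii) *If $b=\infty$, then $p_j/p_{j-1}\le12N^{2\eta}$ for all $j\ge2$. The expected number of weak PAS iterations is at most $1+12N^{2\eta}n\log(k\rho)$.*

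**Proof.** Let $w$ be proportional to one of the distributions $\mu_\beta$ in the hypothesis, with $w\le\mu$ outside a level set $L$. By (1), and (5) with $g=1$,
$$\frac{w(L)\,w(S\setminus L)}{w(S)}=V^w(\chi)\le3N^{2\eta}\mu(L). \tag{9}$$

(i) Every point of $L$ has stationary probability at least $(k\rho)^{-n}$. The walk is therefore within $\varepsilon$ of equilibrium after
$$O\big(N^{2\ell}(n\log(k\rho)+\log(1/\varepsilon))\big)$$
steps. This settles the case $b=\infty$. Otherwise (9), with $w=w_b$, gives $\nu(S\setminus L)\le6N^{2\eta}\nu(L)$. Take $\varepsilon=\delta/(28N^{2\eta})$, and repeat the run until it ends in $L$.

(ii) Let $L=\{f\le y_{j-1}\}$. We may assume that $p_{j-1}<1/2$. Since $\mu_\beta(L)\to1$ as $\beta\to\infty$, some finite $\beta$ has $\mu_\beta(L)=1/2$. With $w=\mu e^{-\beta(f-y_j)}$, inequality (9) gives
$$p_j\le w(S)\le12N^{2\eta}p_{j-1}.$$
By [19, Corollary 3], weak PAS takes at most $1+\max_j(p_j/p_{j-1})\log(1/\pi_1)$ expected iterations. It remains to use $\pi_1\ge(k\rho)^{-n}$. □

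An iteration of strong PAS is obtained by repeating weak iterations until the value improves. In case (ii) this takes at most $12N^{2\eta}$ repetitions on average.

When $b=\infty$, the walk sees $f$ only through membership in $L$. It is then enough that the hypotheses hold for some strictly increasing transformation of $f$, which the algorithm need not know.

### 3.2. Special bounds

Existing results on Boltzmann distributions can be inserted directly. We give one example for each kind of boundary, with $\mu$ uniform.

*Arbitrary quadratic objectives.* Let $f(x)=\frac12x^{\mathsf T}Ax+a^{\mathsf T}x$ on $\{-1,1\}^n$, with $A$ symmetric. This class includes MAXCUT. Let $\lambda$ be the difference between the extreme eigenvalues of $A$. For $\beta\lambda<1$, Eldan, Koehler and Zeitouni [8] prove that $\mu_\beta$ satisfies
$$(1-\beta\lambda)\operatorname{Var}h\le\sum_iE\operatorname{Var}\big(h\mid x_j,\ j\ne i\big).$$
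Conditioning replaces $A$ by a principal submatrix and changes $a$. So Theorem 1 applies to every finite $b$ with $b\lambda<1$, with $\eta=1/(1-b\lambda)$ and $\kappa=\max\{1,b\Delta\}$.

*Linear objectives on the bases of a matroid.* Let $P_i=\mu_\beta(x_i=1)$. The basis generating polynomial is log-concave on the positive orthant [2], so the covariance matrix is at most $\operatorname{diag}(P_i)$. By matroid duality it is also at most $\operatorname{diag}(1-P_i)$. Splitting the coordinates according to whether $P_i\le1/2$ gives the defining inequality with $\eta=4$, and conditioning only passes to a minor. From any basis $x$, some single exchange gains at least $(f(x)-y_1)/n$. So Theorem 1 applies with $b=\infty$ and $\kappa=n$.

### 3.3. A sharp threshold for uniform sampling

Let $\mu$ be uniform on $\{0,1\}^n$. Let $\mathcal Q(\alpha)$ be the class of objectives
$$f(x)=\sum_ia_ix_i+\sum_{i<j}a_{ij}x_ix_j,$$
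where
$$a_i>0,\qquad a_{ij}=a_{ji}\ge0,\qquad\sum_{j\ne i}a_{ij}\le\alpha a_i .$$
The size of the coefficients and the number of interactions are otherwise unrestricted. The level sets are the solution sets of quadratic knapsack constraints, and $\alpha=0$ is the case treated in [14]. The minimizer is always $x=0$, so any difficulty lies in the sampling.

Let $\alpha_*=10.016\ldots$ be the positive solution of
$$\log(1+\alpha)=2+4/\alpha .$$

**Theorem 5.** (i) *For $\alpha<\alpha_*$ there is a constant $C(\alpha)$ with the following property. For $n\ge2$ and $f\in\mathcal Q(\alpha)$, the level walk of radius 1 with $b=\infty$ has spectral gap at least $n^{-C(\alpha)}$ on every level set. Hence it performs an iteration of weak or strong PAS, within total variation distance $\delta$, in a number of steps polynomial in $n$ and $\log(1/\delta)$.*

(ii) *For $\alpha>\alpha_*$, unless NP = RP, no randomized algorithm performs an iteration of weak or strong PAS on $\mathcal Q(\alpha)$, within distance $\delta$, in time polynomial in $n$ and $1/\delta$. This remains true for integer coefficients bounded in terms of $\alpha$.*

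The constant arises as follows. Put $\sigma(s)=1/(1+e^s)$ and
$$G(s)=s\,\sigma(s)(1-\sigma(s))-\sigma(s).$$
Then $G'=\sigma(1-\sigma)(2-s\tanh(s/2))$. So the maximum of $G$ on $s>0$ occurs at the solution $s_*$ of $s\tanh(s/2)=2$. Substitution gives $s_*=\log(1+\alpha_*)$ and
$$\max_{s>0}G(s)=G(s_*)=1/\alpha_*. \tag{10}$$

The next lemma uses the recursion of Weitz [18]. Deriving spectral independence from contraction of that recursion follows [1,5].

**Lemma 6.** *If $\alpha<\alpha_*$ and $f\in\mathcal Q(\alpha)$, then every $\mu_\beta$ is $\eta$-spectrally independent with $\eta=(1+\alpha)/(1-\alpha/\alpha_*)$.*

**Proof.** The case $\beta=0$ is clear. The class is closed under positive scaling and, up to an additive constant, under fixing variables. So it suffices to check the variance inequality for $\beta=1$ without conditioning.

Regard $u_i=\log\big(P(x_i=0)/P(x_i=1)\big)$ as a function of $a_1,\dots,a_n$. Put $\Gamma=1/(1-\alpha/\alpha_*)$. We prove by induction on $n$ that
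$$\sum_ma_m\Big|\frac{\partial u_i}{\partial a_m}\Big|\le\Gamma u_i . \tag{11}$$
For $n=1$ we have $u_1=a_1$, so (11) holds.

For $j\ne i$, obtain $f_j$ from $f$ by setting $x_i=0$ and adding $\sum_{m<j,\,m\ne i}a_{im}x_m$. Then $f_j\in\mathcal Q(\alpha)$ has $n-1$ variables. Let $v_j$ be the log odds of $x_j=0$ under the weight $e^{-f_j}$. Adding the terms $a_{ij}x_j$ one at a time gives
$$e^{-u_i}=e^{-a_i}\prod_{j\ne i}\frac{1+e^{-v_j-a_{ij}}}{1+e^{-v_j}},$$
or equivalently
$$u_i=a_i+\sum_{j\ne i}\int_{v_j}^{v_j+a_{ij}}\sigma(s)\,ds .$$
In particular $a_i\le u_i\le(1+\alpha)a_i$, and likewise $v_j>0$.

The linear coefficients of $f_j$ are at least those of $f$. The induction hypothesis therefore gives $\sum_ma_m|\partial v_j/\partial a_m|\le\Gamma v_j$. Since $\sigma'=-\sigma(1-\sigma)$, the left side of (11) is at most
$$\begin{aligned}a_i+\Gamma\sum_{j\ne i}v_j\int_{v_j}^{v_j+a_{ij}}\sigma(1-\sigma)\,ds&\le a_i+\Gamma\sum_{j\ne i}\int_{v_j}^{v_j+a_{ij}}\Big(\sigma+\frac1{\alpha_*}\Big)ds\\&\le a_i+\Gamma(u_i-a_i)+\Gamma\frac{\alpha}{\alpha_*}a_i=\Gamma u_i .\end{aligned}$$
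The first inequality uses $v_j\le s$ and (10). This proves (11).

Now $\partial u_i/\partial a_m=\operatorname{Cov}(x_i,x_m)/\operatorname{Var}x_i$. Call this matrix $\Psi$. We have shown that $\sum_m|\Psi_{im}|a_m\le\eta a_i$ for a positive vector $a$, so $\Psi$ has spectral radius at most $\eta$. It is similar to the correlation matrix. Since every function of a binary variable is affine, the variance inequality follows. □

**Proof of Theorem 5.** (i) Here $y_1=0$ and $\Delta=t$. Writing $\mathbf e_i$ for the unit vectors, we have
$$\sum_{i:\,x_i=1}\big(f(x)-f(x-\mathbf e_i)\big)\ge f(x).$$
So every $x\ne0$ has a neighbor of value at most $(1-1/n)f(x)$, and $\kappa=n$ is a condition number. By Lemma 6, Theorem 1 applies with $N=4n^2$ and with $\ell$ depending only on $\alpha$.

The set $L$ is closed downward. Two of its points at distance at most $\ell$ are therefore joined in $L$ by at most $\ell$ single flips, through their coordinatewise minimum. Choose one such path for each pair. An edge lies on at most $(2n)^{2\ell}$ of these paths. By the Cauchy–Schwarz inequality, $\mathcal E(g)$ is at most $\ell(2n)^{2\ell}$ times the corresponding sum for radius 1. This proves the gap bound. The statement about PAS follows as in Corollary 4.

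(ii) We use the following theorem of Sly and Sun [17]; see also [9]. Fix an integer $r\ge3$ and numbers $a,c>0$. Suppose that the decreasing map
$$v\mapsto a+(r-1)\int_v^{v+c}\sigma(s)\,ds \tag{12}$$
has derivative less than $-1$ at its fixed point. This is the nonuniqueness condition for the antiferromagnetic Ising model on the $r$-regular tree. Then, unless NP = RP, there is no fully polynomial randomized approximation scheme for
$$Z_H=\sum_{x\in\{0,1\}^n}\exp\Big(-a\sum_ix_i-c\sum_{ij\in E(H)}x_ix_j\Big)$$
on $r$-regular graphs $H$ with $n$ vertices.

We first find such parameters with $rc<\alpha a$. Put $\sigma_*=\sigma(s_*)$ and $\xi_0=1/(\sigma_*(1-\sigma_*))$. By (10),
$$s_*-\xi_0\sigma_*=\xi_0/\alpha_*>\xi_0/\alpha .$$
Choose $\xi>\xi_0$ with $s_*-\xi\sigma_*>\xi/\alpha$. Let $c=\xi/r$, and choose $a$ so that $s_*$ is the fixed point of (12). As $r\to\infty$, we have $a\to s_*-\xi\sigma_*$, while the derivative at $s_*$ tends to $-\xi/\xi_0<-1$. Both requirements therefore hold for some fixed $r$.

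They persist under small changes of $a$ and $c$. So we may take $a=\beta A$ and $c=\beta A'$, with $A,A'$ positive integers and $e^{-\beta}$ rational. The objective
$$f(x)=A\sum_ix_i+A'\sum_{ij\in E(H)}x_ix_j$$
belongs to $\mathcal Q(\alpha)$. Its values are integers between $0$ and some $U=O(n)$.

Let $m_t=|\{f\le t\}|$, so that $m_0=1$. Every nonzero point has a better neighbor, and hence $m_{t-1}/m_t\ge1/(n+1)$ for $t\ge1$. An algorithm for weak iterations thus yields one for strong iterations by repetition. A run of strong PAS has at most $U+1$ iterations. Either algorithm would therefore simulate whole runs, to any inverse polynomial accuracy, in polynomial time.

By the proof of [19, Theorem 1], strong PAS visits $y_j$ with probability $\pi_j/p_j$. So a run avoids the integer $t\in\{1,\dots,U\}$ with probability exactly $m_{t-1}/m_t$. For any $\varepsilon>0$, a number of runs polynomial in $n$ and $1/\varepsilon$ estimates all these ratios well enough to give every $m_t$ within relative error $\varepsilon$, with probability at least $3/4$. Finally,
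$$Z_H=(1-e^{-\beta})\sum_{t=0}^{U-1}m_te^{-\beta t}+m_Ue^{-\beta U}$$
is a positive combination of the $m_t$. We would have a fully polynomial randomized approximation scheme for $Z_H$, which forces NP = RP. □

## 4. Summary

Suppose that the Boltzmann distributions are spectrally independent with a bounded constant at all temperatures, and that $k$, $\rho$ and the condition numbers are polynomially bounded. Then a walk of bounded radius mixes in polynomial time on every level set, and it implements both forms of PAS. Under these hypotheses the link suggested in [19] between weak PAS and the Great Deluge algorithm is valid. Spectral independence at high temperatures alone gives the same mixing bound for softened level sets.

For the quadratic class $\mathcal Q(\alpha)$, the single-flip walk implements PAS below $\alpha_*$, and no polynomial algorithm does so above $\alpha_*$ unless NP = RP. We have not optimized the exponents. We leave open the case $\alpha=\alpha_*$, and whether the condition number can be removed from Theorem 1.
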